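# Connectedness of ε-Quasisolutions and Quasi Saddle-Points for a Convex Programming Problem with an Infinite Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the topology of the approximate solution sets of a feasible convex program on a Banach space, with continuous data and an objective bounded below. In a first part, we prove that the ε-quasisolutions of every such program form a connected set if and only if the space is reflexive. The set is then path-connected in norm, but it need not be simply connected, even for a norm on ℝ³. In $c_0$ and $\ell_1$, it can consist of the exact solutions and a prescribed compact set lying apart from them. In a second part, we consider quasi saddle-points and generalized Karush-Kuhn-Tucker pairs up to ε. In a reflexive space, their primal components form path-connected sets, for any index set and without constraint qualification. The pairs themselves form connected sets for all programs with finitely many constraints exactly in reflexive spaces, and for all compactly indexed programs exactly in finite dimensional spaces.

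**Key Words.** Approximate solution, quasi saddle-point, Karush-Kuhn-Tucker conditions up to ε, path-connectedness, reflexivity.

## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space and $T$ a nonempty set. We are concerned with the problem

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad f_t(x)\le 0,\ t\in T,\quad x\in C.$$

We call (P) a *convex program* when $C$ is closed and convex, the functions $f$, $f_t$ and $F=\sup_t f_t$ are finite, convex and continuous on $X$, the feasible set $A$ is nonempty, and $f$ is bounded below on $C$.

Son, Strodiot and Nguyen (Ref. 1), extending work of Loridan (Ref. 2), study ε-quasisolutions, regular ε-solutions, generalized KKT pairs up to ε and quasi saddle-points of (P). For a convex program, the exact counterparts of these objects form convex sets. The approximate ones do not. For instance, the ε-quasiminima of $\sqrt\varepsilon\,(|x_1|+|x_2|)$ in the Euclidean plane fill the two coordinate axes. Our question is what remains of convexity: can one approximate solution be deformed into another *without increasing the tolerance*?

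Two lines of earlier work are close to this question. First, ε-quasisolutions correspond to weakly efficient points of an epigraph ordered by a Bishop-Phelps cone. Connectedness of efficient sets is a classical subject, usually treated under compactness assumptions (Refs. 3–4; see Ref. 5 for unbounded polynomial problems). Second, De Bernardi and Veselý (Ref. 6) proved that the support points of a bounded closed convex set are path-connected in dimension at least two. Veselý (Ref. 7), using a variant of Georgiev's parametric variational principle (Ref. 8), proved the same for the domain of the subdifferential of a convex function. In our terms, the union over all ε of the sets of ε-quasisolutions is path-connected in every Banach space. We know of no treatment of a fixed tolerance in general Banach spaces, or of the primal-dual sets of Ref. 1.

At a fixed tolerance the answer depends on the space. Theorem 5.3 gives the following classification, in which "connected" may be replaced by "path-connected".

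| Set | Convex programs considered | Always connected if and only if |
|---|---|---|
| ε-quasisolutions; regular ε-solutions | all | $X$ is reflexive |
| primal components of quasi saddle-points or of generalized KKT pairs | all | $X$ is reflexive |
| quasi saddle-points; generalized KKT pairs | $T$ finite | $X$ is reflexive |
| quasi saddle-points; generalized KKT pairs | compactly indexed, as in Ref. 1 | $\dim X<\infty$ |

Section 2 contains the definitions and a stability lemma. Section 3 gives the positive results on ε-quasisolutions, including one for ε-semiconvex objectives in finite dimension. Section 4 shows their limits. Section 5 treats the primal-dual sets and ends with semi-definite programming.

## 2 Preliminaries

Unless otherwise stated, (P) is a convex program. We fix $\varepsilon>0$, put $a=\sqrt\varepsilon$, and fix $\hat x\in A$. The classical theorems of Banach space theory that we use can be found in Ref. 9.

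Let $g$ be a real function on $D\subset X$ and let $b\ge0$. We say that $x\in D$ is a *$b$-point* of $g$ on $D$ if
$$g(x)\le g(y)+b\|y-x\|\quad\text{for all }y\in D.$$
It is *strict* if the inequality is strict for $y\ne x$. A minimizer of $g+r$, with $r$ $b$-Lipschitz, is a $b$-point of $g$. The triangle inequality gives, for $z\in D$,
$$x\text{ is a }b\text{-point and } g(z)+b\|z-x\|\le g(x)\quad\Longrightarrow\quad z\text{ is a }b\text{-point}.\tag{1}$$
We use Ekeland's principle (Ref. 10) in the following form. If $D$ is closed, $g$ is continuous and bounded below, $b>0$ and $x\in D$, then there is a strict $b$-point $x'$ with $g(x')+b\|x'-x\|\le g(x)$.

The set $E_\varepsilon$ of *ε-quasisolutions* consists of the $a$-points of $f$ on $A$. The set of *regular ε-solutions* is $R_\varepsilon=\{x\in E_\varepsilon\mid f(x)\le\inf_Af+\varepsilon\}$. Both are closed and nonempty.

Let $\mathbb R_+^{(T)}$ be the cone of finitely supported nonnegative families, with the norm $\|\cdot\|_1$, and let $L(x,\lambda)=f(x)+\sum_t\lambda_tf_t(x)$. For $\alpha\in\{-a,0\}$, let $Q_\alpha$ be the set of $(x,\lambda)\in C\times\mathbb R_+^{(T)}$ such that
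$$x\text{ is an }a\text{-point of }L(\cdot,\lambda)\text{ on }C,\qquad F(x)\le a,\qquad f_t(x)\ge\alpha\ \text{ for } t\in\operatorname{supp}\lambda.\tag{2}$$
By convex calculus, the first condition reads
$$0\in\partial f(x)+\sum_t\lambda_t\partial f_t(x)+N_C(x)+aB^*,$$
where $B^*$ is the dual unit ball. So $Q_0$ is the set of *generalized KKT pairs up to ε* (Ref. 1, Definition 4.1). For $\alpha=-a$, varying one multiplier at a time shows that the last two conditions in (2) are equivalent to
$$L(x,\lambda')-a\|\lambda'-\lambda\|_1\le L(x,\lambda)\quad\text{for all }\lambda'\in\mathbb R_+^{(T)}.$$
So $Q_{-a}$ is the set of *quasi saddle-points* (Ref. 1, Definition 5.1).

We call (P) *compactly indexed* if it satisfies the standing assumptions of Ref. 1: $T$ is compact, $t\mapsto f_t(x)$ is upper semicontinuous, and the $f_t$ are locally Lipschitz uniformly in $t$.

A continuous convex function $H$ on $X$ will be called *rotund* if, for all $x\in X$ and $\rho>0$,
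$$m_H(x,\rho):=\inf_{\|y-x\|=\rho}\Big[H(x)+H(y)-2H\Big(\frac{x+y}2\Big)\Big]>0.$$
Adding a convex function does not decrease $m_H$.

If $X$ is reflexive, Troyanski's theorem provides an equivalent locally uniformly rotund norm $|\cdot|\le\|\cdot\|$. Then $\theta(x)=\sqrt{1+|x|^2}-1$ is rotund. Indeed, $s\mapsto\sqrt{1+s^2}$ is strictly convex and strictly increasing on $\mathbb R_+$. So, if the bracket above tends to $0$ along a bounded sequence $(y_n)$, then $|y_n|\to|x|$ and $|x+y_n|\to2|x|$, whence $y_n\to x$. For $0<\delta\le a/2$, the function
$$r_{\delta,x}(y)=(a-\delta)\|y-x\|+\delta\,\theta(y-x)\tag{3}$$
is therefore rotund, coercive and $a$-Lipschitz.

**Lemma 2.1** *Let $X$ be reflexive, $D$ a nonempty closed convex set and $J$ a metric space. Let $H_\tau$, $\tau\in J$, be rotund functions, coercive on $D$. Assume that, for each $\tau$, every point of $X$ has a neighborhood on which $H_{\tau'}\to H_\tau$ uniformly as $\tau'\to\tau$. Then $H_\tau$ has a unique minimizer $x_\tau$ on $D$, and $\tau\mapsto x_\tau$ is norm continuous.*

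**Proof.** A minimizer $x_\tau$ exists by weak compactness. If $y\in D$ and $\|y-x_\tau\|=\rho$, then $H_\tau(y)\ge H_\tau(x_\tau)+m_{H_\tau}(x_\tau,\rho)$, which gives uniqueness. For small $\rho$ and $\tau'$ near $\tau$, it follows that $H_{\tau'}(y)>H_{\tau'}(x_\tau)$ for all such $y$. By convexity, $\|x_{\tau'}-x_\tau\|<\rho$. □

## 3 Connectedness of Approximate Solutions

Regularization by (3) produces continuous curves in $E_\varepsilon$, but such a curve need not return to its center $x$ as $\delta\downarrow0$. It does so when $x$ is strict, and a strict point can be reached along a segment.

**Theorem 3.1** *Let $X$ be reflexive. Any $x^0,x^1\in E_\varepsilon$ are joined by a norm continuous path in $E_\varepsilon$ on which $f\le\max\{f(x^0),f(x^1)\}$. In particular, $E_\varepsilon$ and $R_\varepsilon$ are path-connected.*

**Proof.** Given $x\in E_\varepsilon$, choose a strict $a$-point $x'$ with $f(x')+a\|x'-x\|\le f(x)$. By convexity, every point of $[x,x']$ satisfies the same inequality, so $[x,x']\subset E_\varepsilon$ by (1). We may thus suppose that $x^0$ and $x^1$ are strict.

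For $x\in A$, let $y(\delta,x)$ minimize $f+r_{\delta,x}$ on $A$. This point lies in $E_\varepsilon$, depends continuously on $(\delta,x)$ by Lemma 2.1, and satisfies
$$f(y(\delta,x))+(a-\delta)\|y(\delta,x)-x\|\le f(x).\tag{4}$$
Let $x$ be a strict $a$-point and let $\delta_n\downarrow0$. By (4), the points $y_n=y(\delta_n,x)$ are bounded. Take any subsequence along which $y_n\to z$ weakly and $\|y_n-x\|\to\ell$. Then $z\in A$, $\|z-x\|\le\ell$ and $f(z)+a\ell\le f(x)$. Strictness gives $z=x$, and then $\ell=0$. Hence $y(\delta,x)\to x$ in norm as $\delta\downarrow0$.

So $x^i$ is joined in $E_\varepsilon$ to $y(a/2,x^i)$ for $i=0,1$. These two points are joined by $y(a/2,x)$, $x\in[x^0,x^1]$. The bound on $f$ follows from (4). □

**Remark 3.1** If $X$ is reflexive and its given norm is locally uniformly rotund, the usual proximal argument shows that $E_\varepsilon$ is contractible. For $x\in A$ and $s>0$, let $J_sx$ minimize $f+\|\cdot-x\|^2/(2s)$ on $A$. It is continuous in $(s,x)$ by Lemma 2.1. With $b=\|J_sx-x\|/s$, first-order optimality shows that $J_sx$ is a $b$-point and that $sb^2\le f(x)-f(J_sx)$. Hence $b\le a$ if $x\in E_\varepsilon$, and also if $s=s(x):=1+(f(x)-\inf_Af)/\varepsilon$. To contract $E_\varepsilon$, let $s$ increase from $0$ to $s(x)$, and then move $x$ linearly to $\hat x$ in $J_{s(x)}x$.

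Without reflexivity, separability still limits the number of bad tolerances. The first part of the next proof follows the parametric method of Refs. 7–8.

**Proposition 3.1** *If $A$ is separable, then $E_\varepsilon$ is connected for all $\varepsilon>0$ outside a countable set.*

**Proof.** Let $\sigma(x)\in[0,\infty]$ be the least $b$ such that $x$ is a $b$-point of $f$ on $A$. We first show that $U=\{\sigma<a\}$ is path-connected.

Let $x^0,x^1$ be $b$-points with $b<a$. For $\tau\in[0,1]$, put
$$\varphi_{0,\tau}=f+b\|\cdot-(1-\tau)x^0-\tau x^1\|.$$
Inductively, choose a continuous $y_k:[0,1]\to A$ such that $y_k(\tau)$ minimizes $\varphi_{k-1,\tau}$ on $A$ up to $4^{-k}$, and $y_k(i)=x^i$ for $i=0,1$. Then set
$$\varphi_{k,\tau}=\varphi_{k-1,\tau}+\eta_k\|\cdot-y_k(\tau)\|,\qquad\eta_k=(a-b)2^{-k-1}.$$
The map $y_k$ is obtained by linear interpolation of approximate minimizers on a fine partition. This works because $\varphi_{k-1,\tau}$ is convex, is continuous in $\tau$ uniformly on $A$, and is minimized by $x^i$ when $\tau=i$.

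We have
$$\eta_k\|y_{k+1}(\tau)-y_k(\tau)\|\le\varphi_{k,\tau}(y_{k+1}(\tau))-\inf_A\varphi_{k-1,\tau}\le 4^{-k-1}+4^{-k}.$$
So $(y_k)$ converges uniformly. Since $\varphi_{k,\tau}-f$ is $\frac{a+b}2$-Lipschitz, the limit path consists of $\frac{a+b}2$-points.

If $E_\varepsilon=\{\sigma\le a\}$ is disconnected, it is therefore not contained in the closure of $U$. Then $a=\min_V\sigma$ for some member $V$ of a fixed countable base of $A$. This leaves countably many values of $a$. □

In finite dimension, connectedness extends to the nonconvex objectives of Ref. 1. Recall that a locally Lipschitz function $f$ is *ε-semiconvex on $A$* if it is Clarke regular at the points of $A$ and, for $x,y\in A$,
$$f'(x;y-x)\ge-a\|y-x\|\quad\Longrightarrow\quad f(y)\ge f(x)-a\|y-x\|.$$

**Proposition 3.2** *Let $\dim X<\infty$, let $A$ be nonempty, closed and convex, and let $f$ be ε-semiconvex and bounded below on $A$. Then $E_\varepsilon$ is connected.*

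**Proof.** We claim that $N(x)=\{y\in A\mid f(y)+a\|y-x\|\le f(x)\}$ is star-shaped about $x$. Otherwise, for some $y=x+\ell u\in N(x)$ with $\|u\|=1$, the function $s\mapsto f(x+su)+as$ has a maximum on $[0,\ell]$ exceeding both end values. At the corresponding point $z$, regularity gives $f'(z;u)\ge-f'(z;-u)\ge-a$. Hence $f(y)\ge f(z)-a\|y-z\|$, a contradiction.

Suppose that $E_\varepsilon$ is the disjoint union of nonempty closed sets $E^1$ and $E^2$. The sets $A^i=\{x\in A\mid N(x)\cap E^i\ne\emptyset\}$ are nonempty, and they cover $A$ by Ekeland's principle. They are closed because $f$ is bounded below and $\dim X<\infty$. So they intersect. Ekeland's principle on $A^1\cap A^2$ gives $x$ with $N(x)\cap A^1\cap A^2=\{x\}$.

If $x\in E_\varepsilon$, then by (1) $N(x)$ is a connected subset of $E_\varepsilon$ meeting $E^1$ and $E^2$, which is impossible. So $f(y')+a\|y'-x\|<f(x)$ for some $y'\in A$. By Ekeland's principle we may take $y'\in E_\varepsilon$, say $y'\in E^2$. Then all points of $A$ near $x$ belong to $A^2$. Take $y\in N(x)\cap E^1$. The segment $]x,y]\subset N(x)$ meets both $A^1$ and $A^2$, hence their intersection. This contradicts the choice of $x$. □

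## 4 Obstructions to Connectedness

The next construction uses an element of the bidual as a direction of descent. It can be imitated by a vector of the space wherever only finitely many pieces of the objective are active.

**Theorem 4.1** *Let $Y$ be a separable closed subspace of $X$. Let $\xi\in Y^{**}\setminus Y$ and $p_j\in Y^*$, $j\geq1$, satisfy $\|\xi\|=\|p_j\|=\xi(p_j)=1$. Let $M\subset Y$ be a nonempty compact set such that $j\mapsto p_j(m-m')$ is nonconstant for all distinct $m,m'\in M$. Then there is a convex Lipschitz function $f$ on $X$ such that, for the problem of minimizing $f$ on $Y$,*
$$E_\varepsilon=M\cup Z,$$
*where the set $Z$ of exact solutions is nonempty and at positive distance from $M$. If $M$ is a point, then also $R_\varepsilon=E_\varepsilon$.*

**Proof.** We work in $Y$. The function $g(x)=\log\sum_j2^{-j}e^{p_j(x)}$ is convex and 1-Lipschitz. Its Gâteaux derivative is $g'(x)=\sum_jw_jp_j$, with weights $w_j>0$ of sum one. Thus $\xi(g'(x))=1$. Moreover,
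$$D_x(y):=g(y)-g(x)-g'(x)(y-x)=\log\sum_jw_je^{p_j(y-x)}-\sum_jw_jp_j(y-x)$$
vanishes only if $p_j(y-x)$ is independent of $j$. So $D_x$ has at most one zero in $M$.

Let $x\notin M$. Let $m\in M$ be this zero, or any point of $M$ if there is none. Since $\xi$ and $x-m$ are linearly independent, some $k\in Y^*$ satisfies $\xi(k)=1$ and $k(x-m)=2$. Put $e(y)=k(y-m)-1$. As $D_x>0$ on the compact set $M\cap\{e\ge0\}$, there is $s>0$ with $se\le D_x$ on $M$. The affine function $\ell=g-D_x+se$ then satisfies
$$\ell\le g\text{ on }M,\qquad\ell(x)>g(x),\qquad\xi(\ell')>1.$$

By separability, there is a sequence $(\ell_n)$ of such functions for which the open sets $\{\ell_n>g\}$ cover $Y\setminus M$. Put $g_n=(1-c_n)g+c_n\ell_n$, with $c_n\in\,]0,1[$ so small that $g_n-g$ is $\frac1n$-Lipschitz and $|g_n(0)-g(0)|\le\frac1n$. Then $h=\sup_ng_n$ is convex and 2-Lipschitz, $h=g$ on $M$, and $h>g$ outside $M$. Also $\xi(g_n'(x))>1$ for all $n$ and $x$.

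Every point of $M$ is a 1-point of $h$, because $g$ is 1-Lipschitz. Near a point $x\notin M$, the function $h$ is the maximum of finitely many $g_n$, because $g_n\to g$ uniformly on bounded sets. Goldstine's theorem, applied to $-\xi$, gives $d$ with $\|d\|\le1$ and $g_n'(x)d<-1$ for these $n$. Hence
$$h'(x;d)<-\|d\|.\tag{5}$$

Next, $h$ is unbounded below. Indeed, $h=\max\{g_1,g_2,g_3,g+q\}$ with $q$ $\frac14$-Lipschitz. At any $x$, Goldstine's theorem gives $d$ with $\|d\|\le 1$ along which $g,g_1,g_2,g_3$ have derivatives less than $-\frac34$. So $h$ has no $\frac12$-point, and the claim follows from Ekeland's principle.

Finally, let $c=\min_Mg-a$ and $f=a\max\{h,c\}$. Extend $f$ to $X$ by infimal convolution with $2a\|\cdot\|$. The set $Z=\{h\le c\}$ is nonempty and at distance at least $a/2$ from $M$. The points of $M\cup Z$ are $a$-points of $f$ on $Y$, and (5) excludes all others. If $M=\{m\}$, then $f(m)-\min_Y f=a^2=\varepsilon$. □

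**Corollary 4.1** *(a) On every nonreflexive Banach space, with its given norm, there is a convex program with one constraint for which $E_\varepsilon=R_\varepsilon$ is disconnected and $Q_\alpha=E_\varepsilon\times\{0\}$.*

*(b) If $X=c_0$ or $X=\ell_1$, every nonempty compact set can serve as $M$ in Theorem 4.1.*

**Proof.** (a) Choose a separable nonreflexive closed subspace $Y$. By the Bishop-Phelps theorem, some $\xi\in Y^{**}\setminus Y$ of norm one attains its norm at a unit vector $p\in Y^*$. Apply Theorem 4.1 with $p_j=p$ and $M=\{0\}$. Take $C=Y$ and the constraint function $f_1\equiv-2a$.

(b) In $c_0$, take $\xi=(1,1,\dots)$ and $p_j(x)=x_j$. In $\ell_1$, let $\xi$ be the limit along a free ultrafilter and $p_j(x)=\sum_{i\ne j}x_i$. □

We now show that Theorem 3.1 has no analogue for loops. Three-dimensional norms with irregular metric projections go back to Brown (Ref. 11), and our norm is of this kind.

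**Theorem 4.2** *There are a norm on $\mathbb R^3$ and a convex function $f:\mathbb R^3\to\mathbb R_+$ for which, with $A=\mathbb R^3$, the set $E_\varepsilon$ is compact and not simply connected.*

**Proof.** After multiplying $f$ by a constant, we may suppose that $a=1$. Let $W$ be the closure of
$$\{\pm(\cos\omega,\ \sin\omega,\ \arcsin(\sin(\cot\omega)))\mid0<\omega<\pi\}.$$
Write its points as $(u,s)$, with $u$ on the unit circle. The fiber of $W$ over $u$ is a point, except over $(\pm1,0)$, where it is $[-\pi/2,\pi/2]$. Like the topologist's sine curve, $W$ is not path-connected.

Take $\operatorname{co}W$ as the unit ball. Put
$$K=\operatorname{co}\{(u,-s)\mid(u,s)\in W\},\qquad \gamma(u,s,\rho)=(u,-s)+\rho(u,s),\qquad E=K\cup\gamma(W\times[0,1]).$$
Let $d_K$ and $d_E$ be the distance functions. Projection onto the first two coordinates shows that $d_K(\gamma(u,s,\rho))=\rho$. For fixed $u$, the points $\gamma(u,s,\rho)$ form a segment or a triangle $\Delta_u$ with vertex $(2u,0)$.

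Let $f$ be the convex envelope of $d_K+d_E^2$. Then $f\ge d_K$, with equality on $E$. Since $d_K$ is 1-Lipschitz and $f=0$ on $K$, the 1-points of $f$ are exactly the points where $f=d_K$. We show that they all lie in $E$.

Let $f(x)=d_K(x)>0$. The function $d_K+d_E^2$ grows superlinearly, so its envelope at $x$ is attained by a convex combination $x=\sum c_ix_i$ with $c_i>0$ (Ref. 12, Section X.1.5). Necessarily $x_i\in E$ and $d_K(x)=\sum c_id_K(x_i)$. Choose $p=(q,p_3)$ attaining the maximum in
$$d_K(x)=\max_{\|p\|_*\le1}\big[p(x)-\max_Kp\big].$$
It then attains the corresponding maximum at each $x_i$.

Some $x_i$ equals $\gamma(u,s,\rho)$ with $\rho>0$. For any such point, $p(u,-s)=\max_Kp$ and $p(u,s)=1$. Therefore
$$|p_3(s'-s)|\le q\cdot(u-u')\quad\text{for all }(u',s')\in W.$$
As $p\neq0$, this forces $q\ne0$ and $u=q/|q|_2$, so the right-hand side equals $|q|_2|u-u'|_2^2/2$. Now $W$ either has a nondegenerate fiber over $u$, or is near $(u,s)$ a graph with nonzero one-sided derivatives. In both cases $p_3=0$. Hence the points $x_i\in K$, which maximize $p$ on $K$, also lie in $\Delta_u$. Thus $x\in\Delta_u\subset E$.

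So $E_\varepsilon=E$. The relatively open sets $E\cap\{d_K<1\}$ and $E\cap\{d_K>0\}$ cover $E$. They are path-connected, since varying $\rho$ leads to $K$ in the first case and to a circle in the second. Their intersection is homeomorphic to $W\times\,]0,1[$ and is not path-connected. The Mayer-Vietoris sequence gives $H_1(E)\ne0$. □

## 5 Generalized KKT Pairs and Quasi Saddle-Points

Fix $\alpha\in\{-a,0\}$. A path in $Q_\alpha$ must respect infinitely many constraints while using only finitely many multipliers at each time.

**Theorem 5.1** *Let $X$ be reflexive and let $T$ be arbitrary.*

*(a) The projection of $Q_\alpha$ on $X$ is nonempty and path-connected.*

*(b) The set $Q_\alpha$ itself is path-connected provided that*
$$\partial F(x)=\operatorname{co}\bigcup\{\partial f_t(x)\mid f_t(x)=a\}\quad\text{whenever }x\in C\text{ and }F(x)=a.\tag{6}$$

Condition (6) holds if $T$ is finite. It also holds if (P) is compactly indexed and $\dim X<\infty$ (Ref. 13, Section 4.2).

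The proof uses penalization, in the spirit of Ref. 2. We call a *penalty* a convex $C^1$ function on $\mathbb R$ that vanishes on $]-\infty,\alpha]$. Let $J$ be an interval and $S\subset T$ a finite set. Consider
$$G_\tau=f+\sum_{t\in S}\pi_{t,\tau}\circ f_t+r_\tau,\qquad\tau\in J.$$
We call this family *admissible* if the following two conditions hold:

- the $\pi_{t,\tau}$ are penalties, and $\pi_{t,\tau}(s)$ and $\pi'_{t,\tau}(s)$ are continuous in $(\tau,s)$;
- the $r_\tau$ are rotund, coercive, $a$-Lipschitz, and continuous in $\tau$ uniformly on bounded sets.

**Lemma 5.1** *Let $X$ be reflexive, $(G_\tau)$ admissible and $\beta:J\to\,]0,a[$ continuous. There is a continuous map $\tau\mapsto(x_\tau,\nu_\tau)\in C\times\mathbb R_+^{(T)}$ such that:*

*(i) $(x_\tau,\lambda_\tau+\nu_\tau)\in Q_\alpha$, where $\lambda_{\tau,t}=\pi'_{t,\tau}(f_t(x_\tau))$ for $t\in S$ and $\lambda_{\tau,t}=0$ otherwise;*

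*(ii) $f_t(x_\tau)>\beta(\tau)$ for $t\in\operatorname{supp}\nu_\tau$;*

*(iii) $G_\tau(x_\tau)\le G_\tau(y)$ for all $y\in C$ with $F(y)\le\beta(\tau)$.*

**Proof.** For $w\in\mathbb R_+^{(T)}$, put
$$H_{\tau,w}=G_\tau+\sum_tw_t\,(f_t-\beta(\tau))_+^2.$$
We claim that each $\tau$ has a neighborhood $V$ and a weight $w$ such that, for all $\tau'\in V$ and $w'\ge w$, the minimizer of $H_{\tau',w'}$ on $C$ satisfies $F<a$.

Let $\bar x$ minimize $G_\tau$ on $C\cap\{F\le\beta(\tau)\}$. Choose $\rho>0$ such that $F<a$ on the closed ball $B$ of center $\bar x$ and radius $\rho$. Let $m=m_{G_\tau}(\bar x,\rho)$. The sets
$$\{y\in C\mid H_{\tau,w}(y)\le G_\tau(\bar x)-m/4\}$$
are weakly compact and decrease as $w$ increases. Their intersection is empty, because a common point would satisfy $F\le\beta(\tau)$. So one of them is empty. For this $w$ and for $y\in C$ with $\|y-\bar x\|=\rho$,
$$H_{\tau,w}(y)\ge2H_{\tau,w}\Big(\frac{\bar x+y}2\Big)-G_\tau(\bar x)+m>G_\tau(\bar x)+\frac m2.$$

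Moving $\bar x$ slightly toward $\hat x$, we find $z\in C\cap\operatorname{int}B$ with $F(z)<\beta(\tau)$ and $G_\tau(z)<G_\tau(\bar x)+m/4$. Each $f_t$ is bounded on $B$, so $H_{\tau',w}\to H_{\tau,w}$ uniformly on $B$ as $\tau'\to\tau$. Thus, for $\tau'$ near $\tau$, all $w'\ge w$ and all $y$ as above,
$$H_{\tau',w'}(y)\ge H_{\tau',w}(y)>G_{\tau'}(z)=H_{\tau',w'}(z).$$
By convexity, the minimizer lies in $B$. The claim is proved.

Cover $J$ by a locally finite family of compact intervals $J_k$, each contained in such a neighborhood, with weight $w^k$. Choose continuous functions $\chi_k\ge0$, equal to $1$ on $J_k$, whose supports form a locally finite family. Put $w(\tau)=\sum_k\chi_k(\tau)w^k$, and let $x_\tau$ minimize $H_{\tau,w(\tau)}$ on $C$. Then $F(x_\tau)<a$, and $x_\tau$ is continuous by Lemma 2.1.

Set $\nu_{\tau,t}=2w_t(\tau)(f_t(x_\tau)-\beta(\tau))_+$. Locally in $\tau$, only finitely many indices occur, so $\nu_\tau$ is continuous for $\|\cdot\|_1$. The convex functions $H_{\tau,w(\tau)}$ and $L(\cdot,\lambda_\tau+\nu_\tau)+r_\tau$ have the same directional derivatives at $x_\tau$. Hence $x_\tau$ minimizes the latter on $C$, which gives (i). Properties (ii) and (iii) follow from the construction. □

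**Proof of Theorem 5.1.** Lemma 5.1, applied to the constant family $f+r_{a/2,\hat x}$, shows that $Q_\alpha\ne\emptyset$. Let $(x,\lambda)\in Q_\alpha$. We first move this pair to one from which a penalized path can start.

*Step 1: moving the point.* Let
$$D=\{z\in C\mid F(z)\le a,\ f_t(z)\le f_t(x)\text{ for }t\in\operatorname{supp}\lambda\}.$$
Choose a strict $a$-point $x'$ of $f$ on $D$ with $f(x')+a\|x'-x\|\le f(x)$. For $z\in[x,x']$,
$$0\le L(z,\lambda)+a\|z-x\|-L(x,\lambda)\le\sum_t\lambda_t\big(f_t(z)-f_t(x)\big)\le0.$$
So $f_t(z)=f_t(x)$ on $\operatorname{supp}\lambda$, and $(z,\lambda)\in Q_\alpha$ by (1). Replacing $x$ by $x'$ does not change $D$. We may therefore assume that $x$ is a strict $a$-point of $f$ on $D$.

*Step 2: moving the multiplier.* For part (a), simply put $\tilde\lambda=\lambda$. For part (b), let $S_\alpha=\{t\in\operatorname{supp}\lambda\mid f_t(x)=\alpha\}$. Let $\mathcal M$ be the set of pairs $(\lambda',\mu)$ such that $\mu\ge0$, $0\le\lambda'\le\lambda$, $\lambda'=\lambda$ outside $S_\alpha$, and
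$$L(x,\lambda')+\mu a\le L(y,\lambda')+\mu F(y)+a\|y-x\|\quad\text{for all }y\in C.\tag{7}$$
This finite dimensional set is closed and contains $(\lambda,0)$. It is bounded, as is seen by taking $y=\hat x$. Let $(\lambda^*,\mu^*)$ maximize $\mu-\|\lambda'\|_1$ on $\mathcal M$.

If $\mu^*=0$, put $\nu=0$. If $\mu^*>0$, then (7) with $y=x$ gives $F(x)=a$. By (6) and convex calculus, there is then $\nu\in\mathbb R_+^{(T)}$, supported in $\{t\mid f_t(x)=a\}$, such that $\|\nu\|_1=\mu^*$ and $x$ is an $a$-point of $L(\cdot,\lambda^*+\nu)$ on $C$.

In both cases put $\tilde\lambda=\lambda^*+\nu$, so that $(x,\tilde\lambda)\in Q_\alpha$. For fixed $x$, conditions (2) define a convex set of multipliers. Hence a segment in $Q_\alpha$ joins $(x,\lambda)$ to $(x,\tilde\lambda)$.

*Step 3: the path.* Let $S=\operatorname{supp}\lambda\cup\operatorname{supp}\tilde\lambda$ and $c_t=f_t(x)$. For $t\in S$ and $0\le\delta\le a/2$, define
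$$\pi_{t,\delta}(s)=\begin{cases}\tilde\lambda_t\,\dfrac{(s-\alpha)_+^2}{2(c_t-\alpha)}&\text{if }c_t>\alpha,\\[2mm]\tilde\lambda_t\Big(\sqrt{\delta^2+(s-\alpha)_+^2}-\delta\Big)+(s-\alpha)_+^2&\text{if }c_t=\alpha.\end{cases}$$
In the first case $\tilde\lambda_t>0$. In both cases $|\pi_{t,\delta}-\pi_{t,0}|\le\tilde\lambda_t\delta$ and
$$\pi_{t,0}(s)\ge\pi_{t,0}(c_t)+\tilde\lambda_t(s-c_t).\tag{8}$$
Equality in (8) requires $s\le c_t$ and $\tilde\lambda_t(s-c_t)=0$. The family
$$G_\delta=f+\sum_{t\in S}\pi_{t,\delta}\circ f_t+r_{\delta,x},\qquad 0<\delta\le a/2,$$
is admissible. We use it with $\beta=a-\delta$.

Given two elements of $Q_\alpha$, perform these constructions for each. Join the two functions $G_{a/2}$ by convex combinations, keeping $\beta=a/2$. This gives a single admissible family on an open interval, to which we apply Lemma 5.1. It remains to identify the limits at the two ends. We consider one end, parametrized by $\delta\downarrow0$.

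*Step 4: the primal limit.* Put $\Psi=f+\sum_{t\in S}\pi_{t,0}\circ f_t$. Property (iii), with $y=x+\frac\delta a(\hat x-x)$, yields
$$\limsup_{\delta\downarrow0}\big[\Psi(x_\delta)+(a-\delta)\|x_\delta-x\|\big]\le\Psi(x).$$
So $x_\delta$ stays bounded. Take any sequence $\delta\downarrow0$ along which $x_\delta\to z$ weakly and $\|x_\delta-x\|\to\ell$. Then $z\in C$, $F(z)\le a$, and by (8) and (2),
$$-a\ell\ \ge\ \Psi(z)-\Psi(x)\ \ge\ L(z,\tilde\lambda)-L(x,\tilde\lambda)\ \ge\ -a\|z-x\|\ \ge\ -a\ell.$$
Equality holds throughout. The equality case of (8) gives $z\in D$ and $f(z)+a\|z-x\|=f(x)$. By Step 1, $z=x$, and so $\ell=0$. Thus $x_\delta\to x$ in norm, which proves (a).

*Step 5: the dual limit.* For $t\in S\setminus S_\alpha$, we have $\lambda_{\delta,t}\to\tilde\lambda_t$. For $t\in S_\alpha$, we have $\limsup\lambda_{\delta,t}\le\lambda_t^*$. Put $\mu_\delta=\|\nu_\delta\|_1$. By (i) and (ii),
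$$L(x_\delta,\lambda_\delta)+\mu_\delta(a-\delta)\le L(y,\lambda_\delta)+\mu_\delta F(y)+a\|y-x_\delta\|\quad\text{for all }y\in C.\tag{9}$$
Taking $y=\hat x$ shows that $\mu_\delta$ stays bounded.

Any cluster point of $(\lambda_\delta,\mu_\delta)$ has the form $(\lambda'+\nu,\mu)$, where $0\le\lambda'\le\lambda^*$ and $\lambda'=\lambda^*$ outside $S_\alpha$. We pass to the limit in (9) and use
$$\sum_t\nu_tf_t(x)=\mu^*a,\qquad\sum_t\nu_tf_t(y)\le\mu^*F(y).$$
This gives $(\lambda',\mu^*+\mu)\in\mathcal M$. The maximality in Step 2 forces $\mu=0$ and $\lambda'=\lambda^*$. Hence $\|\lambda_\delta+\nu_\delta-\tilde\lambda\|_1\to0$, which proves (b). □

Condition (6) was used only to replace a multiplier of $F$ by finitely many multipliers of the $f_t$. It cannot be omitted, even in a Hilbert space.

**Theorem 5.2** *Let $\dim X=\infty$ and $\alpha\in\{-a,0\}$. There is a compactly indexed convex program on $X$, with $T$ countable and $t\mapsto f_t(x)$ continuous, for which $Q_\alpha$ is disconnected.*

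**Proof.** Let $C=Y$ be a separable infinite dimensional closed subspace. By Mazur's theorem, some unit vector $v\in Y$ has a unique norming functional $p\in Y^*$. In the annihilator of $v$ in $Y^*$, choose a basic sequence $e,b_1,b_2,\dots$ with $\|e\|=1$ and $\|b_n\|\le1/(4n)$. Put $b=\sum_n2^{-n}b_n$ and $b_\infty=0$. The functionals $e,b,b_1,b_2,\dots$ are linearly independent. Extend $p$, $e$ and the $b_n$ to $X$ with the same norms, and extend $b$ by the same series.

Let $T=\{0,1,\dots,\infty\}$ be the one-point compactification of the nonnegative integers. Define
$$f=\max\{-ap-e-b,\,-1\},\qquad f_0=\alpha+e+b,\qquad f_n=a+e+b_n+\eta\|\cdot\|^2\quad(1\le n\le\infty).$$
To choose $\eta$, take $y\in Y$ with $\|y\|=4a$ and $e(y)\le-3a$. Let $\hat x=y+Rv$, with $R$ so large that $f(\hat x)=-1$, and let $\eta=a/\|\hat x\|^2$. Then $\hat x$ is feasible and minimizes $f$, so $(\hat x,0)\in Q_\alpha$.

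Let $\lambda^0$ be the unit mass at $t=0$. We have $F(0)=a$ and $f_0(0)=\alpha$. Also $L(\cdot,\lambda^0)\ge\alpha-ap$, with equality at $0$. Hence $(0,\lambda^0)\in Q_\alpha$.

Now let $(x,\lambda)\in Q_\alpha$. If $x\ne0$, then $F(x)\le a$ gives $(e+b_n)(x)\le-\eta\|x\|^2$ for all $n\ge1$. Averaging, we get $f_0(x)<\alpha$, so $\lambda_0=0$.

If $x=0$, the derivative of $L(\cdot,\lambda)|_Y$ at $0$ is $-ap+q$, where
$$q=(\lambda_0-1)(e+b)+\sum_{1\le n\le\infty}\lambda_n(e+b_n).$$
This derivative has norm at most $a$ and takes the value $-a$ at $v$. The uniqueness of $p$ gives $q=0$ on $Y$, and linear independence gives $\lambda=\lambda^0$.

Thus the continuous function $(x,\lambda)\mapsto\lambda_0$ maps $Q_\alpha$ onto $\{0,1\}$. □

**Theorem 5.3** *Fix $\varepsilon>0$ and $\alpha\in\{-a,0\}$. Each of the following properties is equivalent to the reflexivity of $X$:*

*(a) $E_\varepsilon$ is connected for every convex program on $X$;*

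*(b) $R_\varepsilon$ is connected for every convex program on $X$;*

*(c) the projection of $Q_\alpha$ on $X$ is connected for every convex program on $X$;*

*(d) $Q_\alpha$ is connected for every convex program on $X$ with $T$ finite.*

*Moreover, $Q_\alpha$ is connected for every compactly indexed convex program on $X$ if and only if $\dim X<\infty$. All these statements remain true with "path-connected" in place of "connected".*

**Proof.** Theorems 3.1 and 5.1 give path-connectedness. Corollary 4.1(a) and Theorem 5.2 give the converses. □

Finally, consider the semi-definite problem of Ref. 1 with a convex objective. Here $X=\mathbb R^n$, the set $C$ is closed and convex, and the constraint is $G(x)\preceq0$ for an affine map $G$ into the symmetric matrices. We write $\Lambda\bullet G=\operatorname{trace}(\Lambda G)$, and take $T=\{\Lambda\succeq0\mid\|\Lambda\|\le1\}$ and $f_\Lambda(x)=\Lambda\bullet G(x)$.

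**Corollary 5.1** *If this problem is feasible and $f$ is bounded below on $C$, then the pairs $(x,\Lambda)$ satisfying*
$$x\in C,\qquad\Lambda\succeq0,\qquad F(x)\le\sqrt\varepsilon,\qquad\Lambda\bullet G(x)\ge0,$$
$$0\in\partial f(x)+\nabla(\Lambda\bullet G)(x)+N_C(x)+\sqrt\varepsilon B^*$$
*form a nonempty path-connected set.*

**Proof.** This set is the image of $Q_0$ under the continuous map $(x,\lambda)\mapsto(x,\sum_t\lambda_t\,t)$. Indeed, a pair with $\Lambda\neq0$ is obtained from the mass $\|\Lambda\|$ placed at $\Lambda/\|\Lambda\|$. Theorem 5.1(b) applies. □
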